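\documentclass[11pt,a4paper]{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\oal}{\overline{\bm{\alpha}}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Penalty-Based Convergence Proof for Distributed Optimization with Communication Delays in Multi-Cluster Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
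In this work, we give a short proof of the convergence theorem of Wang and Hu for their asynchronous distributed dual proximal gradient (Asyn-DDPG) algorithm. The delayed multipliers are partial sums of consensus errors, so they can be eliminated. What remains is a quadratic penalty on the averaged iterate, and all the assertions of the theorem follow from one inequality. The original step-size condition is retained. The proof does not use the compactness of the dual zones, and it removes the term of the rate constant that depends on their size. An example shows that the dependence of the consensus bound on unequal multiplier step sizes has the correct order.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Distributed optimization over clusters of agents involves two tasks: every cluster has to settle on one decision, and these decisions have to respect shared constraints. Wang and Hu \cite{WH} designed the Asyn-DDPG algorithm to carry out both tasks when messages arrive late. Their main theorem states that the optimality residuals vanish and that the averaged iterates have an $\mathcal{O}(1/T)$ error in the dual cost and in the consensus constraint. Its proof combines three estimates for delayed sums, a compactness bound, two matrix inequalities, and two choices of a test multiplier. Our aim is to obtain the whole theorem from a proximal gradient inequality and one identity for the multipliers.

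\subsection{Literature Review}

The multi-cluster problem was treated without delays in \cite{WH0}, and a dual proximal gradient method with delays but without clusters appears in \cite{WH1}. Latafat and Patrinos \cite{LP} analyze other primal-dual iterations under arbitrary bounded delays. They require strong convexity, which the dual cost below need not have. We know of no proof of the theorem in \cite{WH} other than the original one.

The closest argument is that of Malitsky \cite{Mal}. He eliminates the multiplier from the undelayed primal-dual hybrid gradient method and bounds a quadratic penalty function at the averaged iterate. We borrow this viewpoint, and our inequality (\ref{penalty}) is a delayed counterpart of \cite[Eq.~(22)]{Mal}. His derivation expresses the multiplier through the running average, whereas a delayed multiplier contains only a periodic subsequence of the past errors. We instead add up the multipliers over one delay window. Treating the optimization step and the linear multiplier dynamics separately is also in the spirit of passivity-based analysis \cite{HCIL}.

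Three standard steps are shared with \cite{WH}: the proximal gradient inequality, the Cauchy--Schwarz bound on a delayed difference, and the passage from an exact penalty bound to separate cost and feasibility bounds (see also \cite[Thm.~3.60]{Beck}). All three are proved below.

This work makes two contributions.
\begin{enumerate}
\item We prove \cite[Thm.~1]{WH} without the compactness bound, the matrix inequalities, or a test multiplier. The whole effect of the delay is accounted for in Lemma~\ref{delay}.
\item The proof gives a smaller rate constant, applies from the first iteration, and allows unbounded dual zones. The agents therefore need no prior estimate of a dual solution.
\end{enumerate}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\tau_{\max}$ for the largest eigenvalue. For $\mathbf{E}\succ0$, let $\|\mathbf{a}\|_{\mathbf{E}}^2\triangleq\ip{\mathbf{a}}{\mathbf{E}\mathbf{a}}$ and $\mathbf{prox}^{\mathbf{E}}_p[\mathbf{a}]\triangleq\arg\min_{\mathbf{y}}\big(p(\mathbf{y})+\frac12\|\mathbf{y}-\mathbf{a}\|^2_{\mathbf{E}^{-1}}\big)$. The Fenchel conjugate of $p$ is $p^\circ$. The indicator $\mathbb{I}_X$ equals $0$ on $X$ and $+\infty$ elsewhere.

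\section{Problem Formulation}

This section and the next recall the setting of \cite{WH}.

\subsection{Network Model}

A graph $G$ connects agents that are divided into $N$ clusters. Cluster $i$ has agents $(i,1),\dots,(i,n_i)$ and an internal graph $G_i$ with Laplacian $\mathbf{L}^i$. The agents are ordered lexicographically.

\subsection{The Optimization Problem}

Cluster $i$ chooses $\mathbf{x}_i\in\mathbb{R}^M$. Given $\mathbf{A}_i\in\mathbb{R}^{B\times M}$ and $\mathbf{b}\in\mathbb{R}^B$, the network solves
\[
\mathrm{(P1)}\quad \min_{\mathbf{x}}\ \sum_{i,j}\big(f_{ij}(\mathbf{x}_i)+g_{ij}(\mathbf{x}_i)\big)
\quad\text{subject to}\quad \sum_i\mathbf{A}_i\mathbf{x}_i\preceq\mathbf{b}.
\]

\begin{Assumption}\label{as1}
Each of $G,G_1,\dots,G_N$ is a connected undirected graph.
\end{Assumption}

\begin{Assumption}\label{as2}
All $f_{ij}$ and $g_{ij}$ are closed proper convex functions, and $f_{ij}$ has a modulus of strong convexity $\sigma_{ij}>0$.
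\end{Assumption}

\begin{Assumption}\label{as3}
Problem (P1) has a feasible point in the relative interior of the domain of its cost.
\end{Assumption}

\section{Optimization Algorithm}

\subsection{Dual Problem}

Split $\mathbf{b}=\sum_{i,j}\mathbf{b}_{ij}$, let $\mathsf{L}^i_j$ be the $j$th column block of $\mathbf{L}^i\otimes\mathbf{I}_M$, and put $\mathbf{W}_{ij}\triangleq-[\mathbf{I}_M,\ \mathsf{L}^{i\top}_j,\ \mathbf{A}_i^\top/n_i]$. With semicolons denoting stacked vectors, the dual problem is
\[
\mathrm{(P2)}\quad \min_{\bm{\mu},\bm{\nu},\,\bm{\phi}\succeq\mathbf{0}}\ \sum_{i,j}\Big(f_{ij}^\circ\big(\mathbf{W}_{ij}[\bm{\mu}_{ij};\bm{\nu}_i;\bm{\phi}]\big)+\ip{\mathbf{b}_{ij}}{\bm{\phi}}+g_{ij}^\circ(\bm{\mu}_{ij})\Big).
\]
As in \cite{WH}, we are given convex zones $Y_i\subseteq\mathbb{R}^{n_iM}$ and $J\subseteq\mathbb{R}^B_+$ such that some solution of (P2) has $\bm{\nu}_i^*\in Y_i$ for all $i$ and $\bm{\phi}^*\in J$. These zones are compact in \cite{WH}. Here they need only be closed, so $Y_i=\mathbb{R}^{n_iM}$ and $J=\mathbb{R}^B_+$ are allowed.

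Agent $(i,j)$ stores $\al_{ij}=[\bm{\mu}_{ij};\bm{\gamma}_{ij};\bm{\theta}_{ij}]$, where $\bm{\gamma}_{ij}$ and $\bm{\theta}_{ij}$ are its copies of $\bm{\nu}_i$ and $\bm{\phi}$. Stack these vectors into $\al$, and let $H\triangleq H_s+H_r$ with
\begin{align*}
H_s(\al)&\triangleq\sum_{i,j}\big(f_{ij}^\circ(\mathbf{W}_{ij}\al_{ij})+\ip{\mathbf{b}_{ij}}{\bm{\theta}_{ij}}\big),\\
H_r(\al)&\triangleq\sum_{i,j}\big(g_{ij}^\circ(\bm{\mu}_{ij})+\mathbb{I}_{Y_i}(\bm{\gamma}_{ij})+\mathbb{I}_J(\bm{\theta}_{ij})\big).
\end{align*}
Both functions are closed, proper, and convex. The conjugate of a closed proper $\sigma$-strongly convex function is finite and has a $1/\sigma$-Lipschitz gradient \cite[Thm.~5.26]{Beck}. Since $H_s$ is separable, $\nabla H_s$ is Lipschitz with constant $h\triangleq\max_{i,j}\|\mathbf{W}_{ij}\|_2^2/\sigma_{ij}$.

Let $\bZ\al$ list the differences $\bm{\gamma}_{ij}-\bm{\gamma}_{il}$ along the edges of each $G_i$ and the differences $\bm{\theta}_{ij}-\bm{\theta}_{uv}$ along the edges of $G$. In each difference, $(i,j)$ is the earlier endpoint and is said to own the corresponding rows of $\bZ$. By connectivity, the copies of the above solution of (P2) solve
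\[
\mathrm{(P3)}\quad\min_{\al}\ H(\al)\quad\text{subject to}\quad\bZ\al=\mathbf{0}.
\]
Let $K$ be the set of saddle points of $H(\al)+\ip{\om}{\bZ\al}$, that is, of pairs $(\al^*,\om^*)$ with
\begin{equation}\label{saddle}
\bZ\al^*=\mathbf{0},\qquad H(\al)-H(\al^*)\ge-\ip{\om^*}{\bZ\al}\quad\forall\al.
\end{equation}

\begin{Remark}\label{nonempty}
The set $K$ is nonempty, as is implicit in \cite{WH}. Indeed, the relative interior of $\operatorname{dom}H$ is the product of those of the sets $\operatorname{dom}g^\circ_{ij}$, $Y_i$, and $J$, so it meets $\ker\bZ$. Subdifferentials of proper convex functions add when the relative interiors of their domains meet \cite[Thm.~23.8]{Roc}. Applied to $H+\mathbb{I}_{\ker\bZ}$ at a solution $\al^*$ of (P3), this gives $-\bZ^\top\om^*\in\partial H(\al^*)$ for some $\om^*$, which is (\ref{saddle}).
\end{Remark}

\subsection{Asyn-DDPG Algorithm}

\begin{Assumption}\label{as4}
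Messages between neighbors arrive in order, within at most $q$ steps.
\end{Assumption}

The agents buffer their messages and work with the common lag $d\triangleq2q+1$. Agent $(i,j)$ has step sizes $c_{ij},\pi_{ij}>0$. Let $\bC$ be diagonal with entry $c_{ij}$ on the coordinates of $\al_{ij}$, and let $\bS$ be diagonal with entry $\pi_{ij}$ on the rows owned by $(i,j)$. Choose any $\al^0,\om^0$, and set $\al^t\triangleq\al^0$ and $\om^t\triangleq\om^0$ for $t<0$. In stacked form, \cite[Algorithm~1]{WH} performs, for $t\ge0$,
\begin{align}
\al^{t+1}&=\mathbf{prox}^{\bC}_{H_r}\big[\al^t-\bC\big(\nabla H_s(\al^t)+\bZ^\top\om^{t-d}+\bZ^\top\bS\bZ\al^{t-d}\big)\big],\label{upa}\\
\om^{t+1}&=\om^{t-d}+\bS\bZ\al^{t+1}.\label{upo}
\end{align}

\section{Convergence Analysis}

Define $m\triangleq d+1$, $\bQ\triangleq m\bS^{-1}$, and $\rho\triangleq m^2\tau_{\max}(\bZ^\top\bS\bZ)$. The step-size condition of \cite{WH} reads
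\begin{equation}\label{step}
1/c_{ij}\ge h+2\rho\qquad\forall i,j.
\end{equation}
We denote the consensus error, the increment, and the multiplier used to compute $\al^t$ by
\[
\bz^t\triangleq\bZ\al^t,\qquad\de^t\triangleq\al^t-\al^{t-1},\qquad\la^t\triangleq\om^{t-m}+\bS\bz^{t-m}.
\]
The first lemma is the usual proximal gradient inequality. It holds whatever the value of $\la^t$.

\begin{Lemma}\label{descent}
Let (\ref{upa}) and (\ref{step}) hold. For $t\ge1$ and $\al\in\operatorname{dom}H$ with $\bZ\al=\mathbf{0}$,
\[
H(\al^t)-H(\al)+\ip{\la^t}{\bz^t}+\rho\|\de^t\|^2\le\tfrac12\|\al^{t-1}-\al\|^2_{\bC^{-1}}-\tfrac12\|\al^t-\al\|^2_{\bC^{-1}}.
\]
\end{Lemma}

The proof is given in Appendix~\ref{pdescent}. The second lemma replaces the multiplier terms by a quadratic penalty. It does not involve $H$.

\begin{Lemma}\label{delay}
Let (\ref{upo}) hold. For $n\ge1$ and $\bu\triangleq\sum_{t=1}^n\bz^t$,
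\[
\sum_{t=1}^n\ip{\la^t}{\bz^t}\ge\ip{\om^0}{\bu}+\tfrac12\|\bu\|^2_{\bQ^{-1}}+\tfrac12\sum_{t=1}^n\big(\|\bz^{t-m}\|^2_{\bS}-\rho\|\de^t\|^2\big).
\]
\end{Lemma}

The proof is given in Appendix~\ref{pdelay}. Adding the two lemmas leads to the main result.

\begin{Theorem}\label{main}
Under Assumptions \ref{as1}--\ref{as4} and condition (\ref{step}), the iterates (\ref{upa})--(\ref{upo}) satisfy $\de^t\to\mathbf{0}$ and
\begin{equation}\label{limits}
\operatorname{dist}\big(\mathbf{0},\ \partial H_r(\al^{t+1})+\nabla H_s(\al^t)+\bZ^\top\om^{t-d}\big)\to0,\qquad\bZ\al^{t+1}\to\mathbf{0}.
\end{equation}
Moreover, let $(\al^*,\om^*)\in K$ and $T\ge0$, and define
\[
\oal^{T+1}\triangleq\frac1{T+1}\sum_{t=1}^{T+1}\al^t,\qquad
\Xi_0\triangleq4\|\om^*\|^2_{\bQ}+\|\om^0\|^2_{\bQ}+\tfrac12\|\al^0-\al^*\|^2_{\bC^{-1}}.
\]
Then
\begin{equation}\label{rates}
|H(\oal^{T+1})-H(\al^*)|\le\frac{\Xi_0}{T+1},\qquad
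\|\om^*\|_{\bS^{-1}}\|\bZ\oal^{T+1}\|_{\bS}\le\frac{\Xi_0}{T+1}.
\end{equation}
In particular, with $\kappa\triangleq\max_{i,j}\pi_{ij}/\min_{i,j}\pi_{ij}$,
\begin{equation}\label{euclid}
\|\om^*\|\,\|\bZ\oal^{T+1}\|\le\frac{\sqrt{\kappa}\,\Xi_0}{T+1}.
\end{equation}
\end{Theorem}

The proof is given in Appendix~\ref{pmain}.

\begin{Remark}
Theorem~1 of \cite{WH} asserts (\ref{limits}), with the first limit written as $\mathbf{0}\in\lim(\cdots)$. For $T\ge2d+1$, it also bounds the cost error and the left side of (\ref{euclid}) by $\mathcal{O}(\Xi/(T+1))$. Here $\Xi=\Xi_0+\Gamma/2$ and $\Gamma=4d\iota^2\sum_{i,j}\pi_{ij}$, where $\iota$ is a bound on the local consensus errors that depends only on the graphs and the compact zones. Since $\Xi_0\le\Xi$, Theorem~\ref{main} contains that result. Section~\ref{example} shows that the factor $\sqrt\kappa$ is necessarily part of the $\mathcal{O}(\cdot)$.
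\end{Remark}

\begin{Remark}
The savings come from two terms that the rate estimate in \cite{WH} discards. The first is $\|\om^t-\om^{t-m}\|^2_{\bS^{-1}}=\|\bz^t\|^2_{\bS}$. It cancels exactly the terms that are controlled there by compactness and by the positivity of $\bC^{-1}-\bZ^\top\bS\bZ$; this cancellation is built into (\ref{identity}). The second is the contribution of the last $m$ multipliers. Their sum determines $\bZ\oal^{T+1}$, so keeping them makes a test multiplier unnecessary.
\end{Remark}

\section{Analytical Example}\label{example}

This section is not needed for the proof. The argument in \cite{WH} arrives at (\ref{euclid}) with $\Xi$ in place of $\sqrt\kappa\,\Xi_0$. Along the way, it bounds the $\bQ$-norm of a vector of Euclidean length $2\|\om^*\|$ by $2\|\om^*\|_{\bQ}$, which is justified when the $\pi_{ij}$ are equal. We show that in general a factor of order $\sqrt\kappa$ is required.

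\subsection{Example Setup}

Take three single-agent clusters on the path $1$--$2$--$3$, and drop the index $j$. Let $M=B=1$, $f_i(x)=x^2/2$, $g_i=0$, $\mathbf{A}_i=1$, $Y_i=\{0\}$, and $J=[0,2]$. For $0<\varepsilon\le1$, set
\[
(b_1,b_2,b_3)=(-2,-\varepsilon,\varepsilon-1),\qquad(\pi_1,\pi_2,\pi_3)=(1,\varepsilon^2,1).
\]
Then $\bZ\al=[\theta_1-\theta_2;\theta_2-\theta_3]$, $\bS=\mathrm{diag}[1,\varepsilon^2]$, and $\kappa=\varepsilon^{-2}$. On $\operatorname{dom}H$ we have $\mu_i=\gamma_i=0$ and $H=\sum_i(\theta_i^2/2+b_i\theta_i)$. Hence $\theta_i^*=1$ and $\om^*=[1;\varepsilon]$ give a saddle point. Start from $\al^0=\al^*$ and $\om^0=\mathbf{0}$, with any step sizes satisfying (\ref{step}). Then $\Xi\le8m+6d\iota^2$ for every $\varepsilon$.

\subsection{Example Result}

Let $\mathbf{G}$ be the $3\times2$ incidence matrix of the path. By (\ref{limits}), there are vectors $\bm{\eta}^t$ normal to $J^3$ at $\bm{\theta}^{t+1}$ such that
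\[
\bm{\eta}^t+(\bm{\theta}^t-\mathbf{1})+\mathbf{G}(\om^{t-d}-\om^*)\to\mathbf{0}.
\]
Adding the entries gives $\sum_i(\eta_i^t+\theta_i^t-1)\to0$. By Theorem~\ref{main}, all entries of $\bm{\theta}^t$ and $\bm{\theta}^{t+1}$ differ by $o(1)$. If an entry of $\bm{\theta}^{t+1}$ were $0$ or $2$, this sum would thus have absolute value at least $3-o(1)$. Therefore $\bm{\eta}^t=\mathbf{0}$ for large $t$, and $\bm{\theta}^t\to\mathbf{1}$. As $\mathbf{G}$ is injective, $\om^t\to\om^*$. Summing (\ref{upo}) now yields $(T+1)\bZ\oal^{T+1}\to\bQ\om^*=m[1;1/\varepsilon]$, so
\[
\lim_{T\to\infty}\frac{(T+1)\|\om^*\|\,\|\bZ\oal^{T+1}\|}{\Xi}\ge\frac{m}{8m+6d\iota^2}\sqrt\kappa .
\]

\section{Conclusion}

In this work, the convergence theorem for the Asyn-DDPG algorithm was derived from a single penalty inequality. The delay enters through one telescoping identity and two applications of the Cauchy--Schwarz inequality. The argument keeps the original step sizes and shows that bounded dual zones are not needed.

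\section{Appendix}

\subsection{Proof of Lemma \ref{descent}}\label{pdescent}

The optimality condition for (\ref{upa}) is
\begin{equation}\label{opt}
-\bC^{-1}\de^t-\bZ^\top\la^t\in\partial H_r(\al^t)+\nabla H_s(\al^{t-1}).
\end{equation}
Since $H_s$ is convex with an $h$-Lipschitz gradient,
\begin{align*}
H_s(\al^t)&\le H_s(\al^{t-1})+\ip{\nabla H_s(\al^{t-1})}{\de^t}+\tfrac h2\|\de^t\|^2\\
&\le H_s(\al)+\ip{\nabla H_s(\al^{t-1})}{\al^t-\al}+\tfrac h2\|\de^t\|^2.
\end{align*}
Add the subgradient inequality for $H_r$ supplied by (\ref{opt}), and use $\bZ\al=\mathbf{0}$:
\begin{align*}
&H(\al^t)-H(\al)+\ip{\la^t}{\bz^t}\le-\ip{\bC^{-1}\de^t}{\al^t-\al}+\tfrac h2\|\de^t\|^2\\
&\qquad=\tfrac12\|\al^{t-1}-\al\|^2_{\bC^{-1}}-\tfrac12\|\al^t-\al\|^2_{\bC^{-1}}-\tfrac12\|\de^t\|^2_{\bC^{-1}}+\tfrac h2\|\de^t\|^2.
\end{align*}
By (\ref{step}), the last two terms add up to at most $-\rho\|\de^t\|^2$. \qed

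\subsection{Proof of Lemma \ref{delay}}\label{pdelay}

Put $\bv^t\triangleq\bS^{-1}(\om^t-\om^0)$, which is zero for $t\le0$. For $t\ge1$ we have $\bv^t=\bv^{t-m}+\bz^t$ and $\la^t-\om^0=\bS(\bv^{t-m}+\bz^{t-m})$. Expanding the squares gives
\begin{equation}\label{identity}
2\ip{\la^t-\om^0}{\bz^t}=\|\bv^t\|^2_{\bS}-\|\bv^{t-m}\|^2_{\bS}+\|\bz^{t-m}\|^2_{\bS}-\|\bz^t-\bz^{t-m}\|^2_{\bS}.
\end{equation}
Sum over $t=1,\dots,n$. The first two terms telescope, and so does $\bu=\sum_{t=1}^n(\bv^t-\bv^{t-m})=\sum_{t=n-m+1}^n\bv^t$. By the Cauchy--Schwarz inequality, these two terms contribute
\[
\sum_{t=n-m+1}^n\|\bv^t\|^2_{\bS}\ge\frac1m\|\bu\|^2_{\bS}=\|\bu\|^2_{\bQ^{-1}}.
\]
For the last term, write $\bz^t-\bz^{t-m}=\sum_{k=0}^{m-1}\bZ\de^{t-k}$, where $\de^s=\mathbf{0}$ for $s\le0$. The same inequality gives
\[
\sum_{t=1}^n\|\bz^t-\bz^{t-m}\|^2_{\bS}\le m\sum_{k=0}^{m-1}\sum_{t=1}^n\|\bZ\de^{t-k}\|^2_{\bS}\le\rho\sum_{t=1}^n\|\de^t\|^2.
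\]
Substituting both bounds proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Fix $(\al^*,\om^*)\in K$, which exists by Remark~\ref{nonempty}. Let $n=T+1$, so that $\bu=n\bZ\oal^n$, and put
\begin{gather*}
e\triangleq n\big(H(\oal^n)-H(\al^*)\big),\qquad r\triangleq\|\bu\|_{\bQ^{-1}},\qquad a\triangleq\|\om^*\|_{\bQ},\qquad a_0\triangleq\|\om^0\|_{\bQ},\\
R_n\triangleq\tfrac12\sum_{t=1}^n\big(\|\bz^{t-m}\|^2_{\bS}+\rho\|\de^t\|^2\big).
\end{gather*}
Sum Lemma~\ref{descent} with $\al=\al^*$ over $t=1,\dots,n$. By Lemma~\ref{delay} and the convexity of $H$,
\begin{equation}\label{penalty}
e+\ip{\om^0}{\bu}+\tfrac12r^2+R_n\le\tfrac12\|\al^0-\al^*\|^2_{\bC^{-1}}.
\end{equation}
Since $-\ip{\om^0}{\bu}\le a_0r\le a_0^2+r^2/4$ and $2ar\le4a^2+r^2/4$, it follows that $e+2ar+R_n\le\Xi_0$. On the other hand, (\ref{saddle}) gives $e\ge-ar$, whence $e+2ar\ge\max\{|e|,ar\}$. Thus
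\begin{equation}\label{final}
\max\{|e|,\ ar\}+R_n\le\Xi_0\qquad\forall n\ge1.
\end{equation}

As $ar=n\|\om^*\|_{\bS^{-1}}\|\bZ\oal^n\|_{\bS}$, this proves (\ref{rates}). The diagonal entries of $\bS$ lie between $\min\pi_{ij}$ and $\max\pi_{ij}$, so (\ref{euclid}) follows.

By (\ref{final}), the sums $R_n$ are bounded. Hence $\bz^t\to\mathbf{0}$, and $\de^t\to\mathbf{0}$ if $\rho>0$. If $\rho=0$ (a single agent), then $\bZ\al=\mathbf{0}$ for every $\al$. In that case Lemma~\ref{descent} with $\al=\al^{t-1}$ gives $\frac12\|\de^t\|^2_{\bC^{-1}}\le H(\al^{t-1})-H(\al^t)$ for $t\ge2$, and $H\ge H(\al^*)$, so again $\de^t\to\mathbf{0}$. Finally, by (\ref{opt}), the set in (\ref{limits}) contains the vector $-\bC^{-1}\de^{t+1}-\bZ^\top\bS\bz^{t-d}$, which tends to $\mathbf{0}$. \qed

\begin{thebibliography}{9}

\bibitem{WH} J.~Wang and G.~Hu, ``Duality-based distributed optimization with communication delays in multi-cluster networks,'' arXiv:2208.11485, 2022.

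\bibitem{WH0} J.~Wang and G.~Hu, ``Distributed optimization with coupling constraints in multi-cluster networks based on dual proximal gradient method,'' arXiv:2203.00956, 2022.

\bibitem{WH1} J.~Wang and G.~Hu, ``Composite optimization with coupling constraints via dual proximal gradient method with applications to asynchronous networks,'' arXiv:2102.12797, 2021.

\bibitem{LP} P.~Latafat and P.~Patrinos, ``Primal-dual algorithms for multi-agent structured optimization over message-passing architectures with bounded communication delays,'' arXiv:1809.07199, 2018.

\bibitem{Mal} Y.~Malitsky, ``The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems,'' arXiv:1706.02602, 2017.

\bibitem{HCIL} T.~Hatanaka, N.~Chopra, T.~Ishizaki, and N.~Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' arXiv:1609.04666, 2016.

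\bibitem{Beck} A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
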